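# From Current Status to Double Censoring: Limit Laws for the Nonparametric Maximum Likelihood Estimator and a Sharp Threshold for the Bootstrap

Claude

*Autonomous unpublished manuscript*

We find the pointwise limit laws of the nonparametric maximum likelihood estimator (NPMLE) from doubly censored data when the chance $\kappa_n$ of observing a failure exactly tends to zero at an arbitrary rate. We assume continuous distributions, positive continuous densities at the point of interest, and a chance of exact observation equal to $\kappa_n(1+o(1))$ near that point. If $n\kappa_n/n^{1/3}\to\infty$, the limit is normal. If this ratio has a finite limit, the limit law is that of the slope of a new convex minorant of Brownian motion with parabolic drift, which is held away from the path at the points of a Poisson process. We show that $n\kappa_n/n^{1/3}\to\infty$ is necessary and sufficient for asymptotic normality and for pointwise consistency of the nonparametric bootstrap. When $\kappa_n(\log n)^2\to0$, it is also necessary and sufficient for all self-consistent estimators to agree locally to first order. We give confidence intervals that are asymptotically valid below, at, and above the threshold. The main tool is a finite-sample inequality that holds for all continuous failure and censoring distributions.

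KEY WORDS: Bootstrap; Chernoff distribution; Convex minorant; Double censoring; EM algorithm; Self-consistency.

## 1. INTRODUCTION

This article determines how much information can be lost to double censoring before the NPMLE of a distribution function $F$ stops behaving like a regular estimator.

Two extremes are well understood. Under a fixed censoring law that gives failures a sufficient chance of being observed exactly, the estimator of Turnbull (1974) is asymptotically normal at rate $n^{1/2}$. So are the other self-consistent estimators, and the bootstrap is consistent (Chang 1990; Gu and Zhang 1993; Wellner and Zhan 1996). Huang (1999) obtained normality for partly interval-censored data with a nonvanishing fraction of exact observations.

When no failure is observed exactly, the data are current status data. The rate is then $n^{1/3}$, the limit is Chernoff's distribution, and self-consistency does not determine the NPMLE (Groeneboom and Wellner 1992). The usual bootstraps fail in cube-root problems of this kind (Abrevaya and Huang 2005; Kosorok 2008; Sen, Banerjee, and Woodroofe 2010; Sen and Xu 2015).

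Wellner and Zhan (1997) combined the EM and iterative convex minorant algorithms in order to compute, and bootstrap, the NPMLE at any level of information loss. They took double censoring as their test model because it contains both extremes. They observed that heavier loss tends to produce several solutions of the self-consistency equations, and they expected the bootstrap to break down under interval censoring. This raises three questions. Where do these changes occur? Do they occur together? How is the NPMLE distributed in between?

We answer these questions at a point $t_0$, under the local smoothness conditions of Section 3. Let $\kappa_n\to0$ be the chance that a failure near $t_0$ is observed exactly. Normality and bootstrap consistency both hold precisely when $n\kappa_n/n^{1/3}\to\infty$. If $\kappa_n(\log n)^2\to0$, the same condition decides whether all self-consistent estimators agree to first order near $t_0$. Thus a vanishing fraction of exact observations, slightly more than $n^{1/3}$ out of $n$, is enough. At the threshold a new family of limit laws appears, joining Chernoff's distribution to the normal.

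The closest precedent known to us is the work of Tang, Banerjee, and Kosorok (2012). For current status data on a grid, they found a family of boundary laws between the normal and Chernoff limits and used it for adaptive inference. Our Section 5 follows their plan. Their estimator is an explicit isotonic regression, and their boundary law comes from an ordinary greatest convex minorant. Exact observations destroy that representation. We instead study the NPMLE jointly with its Lagrange multiplier, which is essentially the function that Wellner and Zhan (1997) used to weight their confidence bands. The key fact, proved for every sample size, is that the errors of these two functions are unlikely to be large together.

## 2. DOUBLE CENSORING AND SELF-CONSISTENCY

Let $X$ have distribution function $F$. Let $C_1\le C_2$ be censoring times, independent of $X$, with marginal distribution functions $G_1,G_2$. Throughout, $F,G_1,G_2$ are continuous. We observe $n$ independent copies of

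$$
(W,\Delta)=\begin{cases}(X,1)&\text{if } C_1<X\le C_2,\\ (C_2,2)&\text{if } X>C_2,\\ (C_1,3)&\text{if } X\le C_1.\end{cases}
$$

A failure at $t$ is observed exactly with probability $K(t)=G_1(t)-G_2(t)$. The subdistributions $H^{(j)}(t)=P(W\le t,\Delta=j)$ satisfy

$$dH^{(1)}=K\,dF,\qquad dH^{(2)}=(1-F)\,dG_2,\qquad dH^{(3)}=F\,dG_1.$$

Write $H$ for their sum and $H_n^{(j)}$ for their empirical versions.

Let $\mathcal D$ consist of the distribution functions of positive likelihood that are supported on the $W_i$ and one further point to their right. For $\tilde F\in\mathcal D$, the log-likelihood divided by $n$ is

$$\int\log\tilde F\{t\}\,dH_n^{(1)}(t)+\int\log(1-\tilde F)\,dH_n^{(2)}+\int\log\tilde F\,dH_n^{(3)}.$$

Associate with $\tilde F$ the function

$$\tilde K(t)=1-\int_{(t,\infty)}\frac{dH_n^{(3)}}{\tilde F}-\int_{(-\infty,t]}\frac{dH_n^{(2)}}{1-\tilde F}.\tag{1}$$

The derivative of the normalized log-likelihood with respect to the mass at $t$ is $1-\tilde K(t-)+H_n^{(1)}\{t\}/\tilde F\{t\}$, with $0/0=0$. An EM step multiplies the mass by this number. Hence $\tilde F$ is a fixed point of EM, or *self-consistent*, iff

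$$\tilde K(t-)\,d\tilde F(t)=dH_n^{(1)}(t).\tag{2}$$

By concavity, it is the NPMLE iff in addition

$$\tilde K\ge0.\tag{3}$$

These are the known optimality conditions (Mykland and Ren 1996; Wellner and Zhan 1997).

We write $(\hat F_n,\hat K_n)$ for the NPMLE and its function (1). We write $(\hat F_n^*,\hat K_n^*)$ for the same pair computed from $n$ draws with replacement from the data.

**Theorem 2.1.** Let $F,G_1,G_2$ be continuous, and let $0<H(t)<1$. For all $n\ge1$ and $a,a'>0$,

$$P\{|\hat F_n(t)-F(t)|>a,\ |\hat K_n(t)-K(t)|>a'\}\le\frac{16\,e^{-naa'}}{H(t)(1-H(t))}.\tag{4}$$

The right side also bounds the probability that some self-consistent $\tilde F$ satisfies $|\tilde F(t)-F(t)|>a$ and $\tilde K(t)-K(t)>a'$. Moreover, (4) holds for $(\hat F_n^*,\hat K_n^*)$ with $naa'/2$ in place of $naa'$, the probability being over both the data and the resampling.

The theorem requires no smoothness and no lower bound on $K$. It therefore lets us localize the estimator with no assumption beyond continuity away from the point of interest.

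## 3. THE LIMIT DISTRIBUTION OF THE NONPARAMETRIC MAXIMUM LIKELIHOOD ESTIMATOR

We now fix $F$ and $t_0$ and let the censoring law depend on $n$. The following conditions concern a fixed neighborhood of $t_0$.

1. $F$ has a density that is continuous at $t_0$, with value $f>0$ there.
2. $G_{1n}$ and $G_{2n}$ have densities, and both tend to a constant $g>0$ as $(n,t)\to(\infty,t_0)$.
3. $K_n(t)=\kappa_nk_n(t)$, where $0\le\kappa_n\to0$ and $k_n(t)\to1$ as $(n,t)\to(\infty,t_0)$.

Put

$$I=\frac{g}{F(t_0)(1-F(t_0))},\qquad \lambda_n=n^{2/3}\kappa_n(f/I)^{1/3}.\tag{5}$$

To first order, $\lambda_n$ is the expected number of exact observations in an interval of length $(nIf^2)^{-1/3}$. This is the length scale of the flat pieces of the current status estimator.

*Example 3.1: A Short Observation Window.* Let $C_1$ have a fixed density that is continuous and positive at $t_0$, and let $C_2=C_1+\delta_n$ with $0\le\delta_n\to0$. Conditions 2 and 3 hold with $\kappa_n=g\delta_n$. Current status data correspond to $\delta_n=0$.

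### 3.1 A Convex Minorant Driven by a Poisson Process

Let $B$ be a two-sided standard Brownian motion, and put $Y(s)=B(s)+s^2/2$. Let $N$ be an independent Poisson process on $\mathbb R$ with rate $\lambda\in[0,\infty)$.

**Theorem 3.1.** Almost surely there is exactly one convex function $\Gamma$, with right derivative $\gamma$, such that

$$\Gamma\le Y,\qquad (Y-\Gamma)\,d\gamma=dN,\qquad Y(s)-\Gamma(s)=o(|s|^{1/2})\ \text{ as } |s|\to\infty.\tag{6}$$

The process $\gamma(s)-s$ is stationary, and $Z_\lambda=\gamma(0)$ has the following properties.

1. Its law is symmetric and has no atoms.
2. It is not normal. In fact,
$$-\frac16\le\liminf_{x\to\infty}\frac{\log P(Z_\lambda>x)}{x^3}\le\limsup_{x\to\infty}\frac{\log P(Z_\lambda>x)}{x^3}\le-\frac1{22}.$$
3. Its law is weakly continuous in $\lambda$, and $\lambda^{1/4}Z_\lambda\to_d\mathcal N(0,1/2)$ as $\lambda\to\infty$.
4. For $\lambda=0$, $\Gamma$ is the greatest convex minorant of $Y$. Thus $Z_0$ has the law of $2^{2/3}\arg\min_s\{B(s)+s^2\}$.

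At a point of $N$, the function $\Gamma$ lies strictly below $Y$, and its slope jumps by the reciprocal of the gap. Elsewhere it can bend only where it touches $Y$. The two ingredients of the hybrid algorithm both survive in this limit: the equation in (6) is self-consistency, and the inequality is the convex minorant condition.

### 3.2 The Limit Theorem

**Theorem 3.2.** Suppose that Conditions 1–3 hold, that $\lambda_n\to\lambda\in[0,\infty]$, and that $t_n\to t_0$ is a deterministic sequence.

1. If $\lambda<\infty$, then
$$(nI/f)^{1/3}\{\hat F_n(t_n)-F(t_n)\}\to_d Z_\lambda.$$
2. If $\lambda=\infty$, then
$$n^{1/2}\kappa_n^{1/4}\{\hat F_n(t_n)-F(t_n)\}\to_d \mathcal N\!\left(0,\tfrac12(f/I)^{1/2}\right).$$

In the second case the limit is a two-sided exponential average of the noise, with bandwidth $(\kappa_n/If)^{1/2}$. It has no bias, although we assume only that the density of $F$ is continuous at $t_0$.

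## 4. A COMMON THRESHOLD FOR NORMALITY, THE BOOTSTRAP, AND SELF-CONSISTENCY

Let $P^*$ denote probability conditional on the data. By Theorem 3.2, the error of the NPMLE has order $\sigma_n=n^{-1/3}(1+\lambda_n)^{-1/4}$.

**Theorem 4.1.** Under Conditions 1–3, the following statements are equivalent.

(a) $n\kappa_n/n^{1/3}\to\infty$.

(b) After some deterministic centering and scaling, $\hat F_n(t_0)$ converges in distribution to a nondegenerate normal law.

(c) The bootstrap is consistent at $t_0$; that is,
$$\sup_x\left|P^*\{\hat F_n^*(t_0)-\hat F_n(t_0)\le x\}-P\{\hat F_n(t_0)-F(t_0)\le x\}\right|\to_P0.$$

If also $\kappa_n(\log n)^2\to0$, then they are equivalent to the following statement.

(d) For every deterministic sequence $t_n\to t_0$,
$$\sup\{|\tilde F(t_n)-\hat F_n(t_n)|:\tilde F\text{ self-consistent}\}=o_P(\sigma_n).$$

In Example 3.1 the threshold is a window of length $n^{-2/3}$. Statement (d) says that it is asymptotically immaterial which fixed point the EM algorithm finds. When (a) fails, fixed points can differ by as much as the sampling error, and enforcing (3) matters statistically.

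## 5. CONFIDENCE INTERVALS ACROSS THE THRESHOLD

A single sample does not reveal whether $\lambda_n$ tends to infinity. The family $Z_\lambda$ makes it unnecessary to decide.

Choose $d_n\to0$ with $n^{1/3}d_n\to\infty$. Let $m_1$ and $m_2$ be the numbers of exact and censored observations in $(t_0-d_n,t_0+d_n]$, and set

$$\hat f=\frac{\hat F_n(t_0+d_n)-\hat F_n(t_0-d_n)}{2d_n},\qquad \hat I=\frac{m_2}{2nd_n\hat F_n(t_0)(1-\hat F_n(t_0))},\qquad \hat\lambda=\frac{m_1}{2d_n(n\hat I\hat f^2)^{1/3}}.$$

These are well defined with probability tending to one. For $0<\alpha<1$, let $z_\alpha(\lambda)$ be a $1-\alpha/2$ quantile of $Z_\lambda$.

**Theorem 5.1.** Under Conditions 1–3, whether or not $\lambda_n$ converges, the interval

$$\hat F_n(t_0)\pm z_\alpha(\hat\lambda)\{\hat f/(n\hat I)\}^{1/3}$$

contains $F(t_0)$ with probability tending to $1-\alpha$.

## 6. DISCUSSION

Under Conditions 1–3, the passage from double censoring to current status data is governed by the single number $\lambda_n$. It determines the limit law and the consistency of the bootstrap. Subject to the logarithmic condition in Theorem 4.1, it also determines whether the ambiguity of the EM algorithm matters.

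Our results are pointwise. They do not settle the coverage of simultaneous bootstrap bands as the window shrinks, and the threshold for bands may differ. Condition 3 also excludes a fixed censoring law for which $K$ has an isolated zero. Finally, we have no analytic formula for the law of $Z_\lambda$ like that of Groeneboom (1989) for $\lambda=0$. By Theorem 3.2, the law can be approximated by applying the hybrid algorithm to data simulated from Example 3.1.

## APPENDIX: PROOFS

### Proof of Theorem 2.1

Give observation $i$ a weight $\omega_i$, equal to 1 for the original sample and to its multiplicity for a bootstrap sample. Put $\theta=1$ in the first case and $\theta=1/2$ in the second. For $\sigma=\pm1$, consider the event

$$\sigma\{\tilde F(t)-F(t)\}>a,\qquad \sigma\{\tilde K(t)-K(t)\}<-a'.\tag{A.1}$$

Here $\tilde F$ is the NPMLE if $\sigma=1$, and may be any self-consistent estimator if $\sigma=-1$. We bound the probability of (A.1) by $8e^{-\theta naa'}/H(t)$. The argument uses an exponential supermartingale, as in Lundberg's inequality for ruin probabilities.

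*Step 1: A forward recursion.* Start a pair $(y,z)$ at time $t$ from $(F(t)+\sigma a,\ K(t)-\sigma a')$. We may assume that this point lies in $O=(0,1)\times(0,\infty)$, because otherwise (A.1) is impossible. Keep the pair constant between observations. At an observation to the right of $t$, with weight $\omega$ and type 1, 2, or 3, make the respective update

$$y\leftarrow y+\frac{\omega}{nz},\qquad z\leftarrow z-\frac{\omega}{n(1-y)},\qquad z\leftarrow z+\frac{\omega}{ny}.$$

Let $V=-n(y-F)(z-K)$, so that $V(t)=naa'$. Let $\zeta$ be the first time at which $V\le0$ or $(y,z)\notin O$. We claim that (A.1) implies

$$\zeta<\infty\quad\text{and}\quad V(\zeta)\le0.\tag{A.2}$$

By (1) and (2), the pair $(\tilde F,\tilde K)$ obeys the same updates, except that $\tilde F$ may also jump upward where $\tilde K(\cdot-)=0$.

If $\sigma=1$, each update preserves the inequalities $\tilde F>y$ and $\tilde K<z$. Because $\tilde F\le1$ and $\tilde K\ge0$, the recursion never leaves $O$. The final value of $y$ is less than 1, and $y-F$ has no downward jumps. Hence $y-F$ reaches 0, which gives (A.2).

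Now let $\sigma=-1$. Only one coordinate jumps at a time, so $y<F$ and $z>K$ for as long as $V>0$. The pair therefore cannot leave $O$ while $V>0$. Before $\zeta$, the inequalities $\tilde F<y$ and $\tilde K>z$ persist: they make $\tilde K$ positive, so $\tilde F$ has no extra jumps. Since $\tilde F$ reaches 1 in finite time, $\zeta$ is finite. This gives (A.2) without using (3).

*Step 2: The Poisson case.* Replace the observations to the right of $t$ by Poisson processes with intensities $n\,dH^{(j)}$. In the bootstrap case, take the weights to be independent Poisson(1) variables. Write

$$(p_1,p_2,p_3)=(K,1-F,F),\quad (q_1,q_2,q_3)=(z,1-y,y),\quad (\nu_1,\nu_2,\nu_3)=(F,G_2,G_1),$$

and let $x_j=p_j/q_j-1\ge-1$.

Between observations, $dV=n\sum_j(q_j-p_j)\,d\nu_j$. Observations of type $j$ arrive at rate $np_j\,d\nu_j$ and change $V$ by $\omega x_j$. Up to time $\zeta$, the compensator of $e^{-\theta V}$ therefore has differential

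$$ne^{-\theta V}\sum_jq_j\left\{(1+x_j)(Ee^{-\theta\omega x_j}-1)+\theta x_j\right\}d\nu_j,$$

where $E$ averages over $\omega$.

For $\omega=1$ and $\theta=1$, the expression in braces is $(1+x)e^{-x}-1\le0$. For Poisson weights and $\theta=1/2$, it is nonpositive because

$$(1+x)\exp(e^{-x/2}-1)\le\frac{1+x}{2-e^{-x/2}}\le1+\frac x2,\qquad x\ge-1.$$

The first inequality is $e^v\le(1-v)^{-1}$ for $v<1$, and the second is $(1+x/2)e^{-x/2}\le1$.

Thus $e^{-\theta V}$, stopped at $\zeta$, is a nonnegative local supermartingale and hence a supermartingale. By the maximal inequality, (A.2) has probability at most $e^{-\theta naa'}$.

*Step 3: Fixed sample size.* Let $\pi(\mu;i)=e^{-\mu}\mu^i/i!$. The ratio of the binomial$(n,p)$ and Poisson$(np)$ probabilities of $j$ is $\pi(n(1-p);n-j)/\pi(n;n)$. Stirling's bounds give

$$\pi(n;n)\ge\frac1{e\sqrt n},\qquad \max_l\pi(\mu;l)\le\mu^{-1/2},\qquad \max_l\pi(i;l)\le(i+1)^{-1/2}$$

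for $\mu>0$ and integers $i\ge0$. The law of the observations to the right of $t$ consequently has density at most $e/\sqrt{H(t)}$ with respect to its Poisson version.

For the bootstrap, suppose that $i$ observations lie to the left of $t$. The total weight on the right is then binomial$(n,1-i/n)$ instead of Poisson$(n-i)$. Given this total, it is allocated in the same way in both models. With $\mu=nH(t)$, the density is at most

$$e^2n\,\frac{\pi(\mu;i)}{\sqrt{i+1}}=e^2n\left\{\frac{\pi(\mu;i)\,\pi(\mu;i+1)}{\mu}\right\}^{1/2}\le\frac{e^2}{H(t)}.$$

Both bounds are at most $8/H(t)$. Since (A.2) depends only on the weighted observations to the right of $t$, the bound for (A.1) follows.

*Step 4: Reflection.* Move each atom of $\tilde F$ at a censored observation slightly to the left. Almost surely this can be done without changing $\tilde F(t)$, $\tilde K$, or the validity of (2). Now reverse time, replace $F$ and $\tilde F$ by their complements, and interchange types 2 and 3. All the relations used in Step 1 are preserved.

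The error in $F$ changes sign, whereas the error in $K$ does not. Each of the two remaining sign patterns therefore has probability at most $8e^{-\theta naa'}/(1-H(t))$. Adding the four bounds proves (4) and its bootstrap version. The two patterns with $\tilde K(t)>K(t)+a'$ did not require (3), which proves the assertion about self-consistent estimators. ∎

### The Local Equations

Assume Conditions 1–3, $t_n\to t_0$, and $\lambda_n\to\lambda\in[0,\infty]$. All arguments below also apply along subsequences. Define

$$b_n=\begin{cases}(nIf^2)^{-1/3},&\lambda<\infty,\\ (\kappa_n/If)^{1/2},&\lambda=\infty,\end{cases}\qquad \varepsilon_n=(nIb_n)^{-1/2},\qquad c_n=\frac{\kappa_n}{Ifb_n^2},\qquad \rho_n=\frac{\varepsilon_n}{fb_n}.$$

Then $b_n\to0$ and $\varepsilon_n\to0$. The pair $(c_n,\rho_n)$ equals $(\lambda_n,1)$ in the first case and $(1,\lambda_n^{-3/4})$ in the second. In particular, $c_n+\rho_n\ge1$, and $\rho_n\le1$ for large $n$.

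We treat three kinds of estimator $\tilde F$ together:

- the NPMLE;
- the bootstrap NPMLE, for which $H_n^{(j)}$ below denotes the bootstrap subdistribution;
- any measurably chosen self-consistent estimator, provided that $\lambda=\infty$ and $\kappa_n(\log n)^2\to0$.

Regard functions of $t=t_n+b_ns$ as functions of $s$, and set

$$u_n=\frac{\tilde F-F}{\varepsilon_n},\qquad w_n=n\varepsilon_n(\tilde K-K_n),\qquad A_n=\frac{F-F(t_n)}{fb_n},\qquad \gamma_n=A_n+\rho_nu_n.$$

The function $\gamma_n$ is nondecreasing, and $A_n'\to1$ locally uniformly. Define $B_n,M_n,Q_n$, all vanishing at $s=0$, by

$$dB_n=n\varepsilon_n\left\{\frac{dH_n^{(3)}}F-\frac{dH_n^{(2)}}{1-F}-dK_n\right\},\qquad dM_n=n\rho_n\left\{\frac{dH_n^{(1)}}{k_n}-\kappa_n\,dF\right\},$$

$$dQ_n=n\varepsilon_n^2\left\{\frac{dH_n^{(3)}}{F\tilde F}+\frac{dH_n^{(2)}}{(1-F)(1-\tilde F)}\right\}.$$

Equations (1) and (2) give the exact identities

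$$dw_n=dB_n-u_n\,dQ_n,\tag{A.3}$$

$$c_n\,du_n+\frac{w_n(s-)}{k_n}\,d\gamma_n=dM_n.\tag{A.4}$$

The function $c_nk_n+\rho_nw_n$ is a positive multiple of $\tilde K$.

Let $Q_n^0$ be $Q_n$ with $F$ in place of $\tilde F$. Its increment over an interval of fixed length $\ell$ has mean $\ell+o(1)$ and variance $O(\varepsilon_n^2)$. Hence $Q_n^0(s)\to s$ locally uniformly in probability. Near $t_0$ we have

$$dQ_n\ge\eta\,dQ_n^0,\qquad \eta=\tfrac12\min\{F(t_0),1-F(t_0)\}.$$

On compact sets where $u_n$ stays bounded, $dQ_n/dQ_n^0\to1$ uniformly.

The total variation distance between binomial$(n,p)$ and Poisson$(np)$ is at most $p$ (Barbour and Hall 1984). On any $t$-interval shrinking to $t_0$, we may therefore replace the observations by Poisson processes, and the bootstrap multiplicities by independent Poisson(1) weights, at a cost of $o(1)$ in probability.

After this replacement, $B_n$ and $M_n$ are independent compensated Poisson integrals. For the original sample, their variances per unit length tend to 1 and $\lim c_n$. Their jumps have sizes $O(\varepsilon_n)$ and $\rho_n/k_n$. It follows that

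$$(B_n,M_n)\to_d(B,M).\tag{A.5}$$

Here $B$ is a standard Brownian motion. The independent process $M$ is a standard Brownian motion if $\lambda=\infty$, and is $N(s)-\lambda s$ otherwise.

Jointly with (A.5), the bootstrap version of $B_n$ converges to $B+B'$, with $B'$ an independent Brownian motion. The bootstrap version of $M_n$ converges to $M+M'$ if $\lambda=\infty$, with $M'$ another independent Brownian motion. If $\lambda<\infty$, it converges to $N^*(s)-\lambda s$, where $N^*$ gives the points of $N$ independent Poisson(1) masses. Independent bootstrap samples give independent copies of this additional randomness.

Finally, Doob's inequality applied to $e^{\pm B_n}$ and $e^{\pm M_n}$ shows that, in the Poisson versions, on any interval of length $\ell$ in the shrinking region,

$$P\{\operatorname{osc}B_n>x\ \text{ or }\ \operatorname{osc}M_n>x\}\le C_\ell e^{-x/2}.\tag{A.6}$$

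Constants denoted by $C$ below may change from line to line, but do not depend on $x$ or on the location in $s$.

Call a point $s$ *$x$-bad* if either

$$|u_n(s)|>\tfrac15\ \text{ and }\ w_n(s)>x,\qquad\text{or}\qquad |u_n(s)|>x\ \text{ and }\ w_n(s)<-x.$$

**Lemma A.1.** For each fixed $s$ and $x\ge1$, $\limsup_nP(s\text{ is }x\text{-bad})\le Ce^{-x/16}$.

*Proof.* By Condition 2, $H(t_n+b_ns)$ stays away from 0 and 1. Theorem 2.1 therefore covers every case except the second alternative for a general self-consistent estimator. In that case $c_n=1$ and $\rho_n\to0$. By reflection it suffices to treat $u_n(s)>x$ and $w_n(s)<-x$.

Put $X_j=2^jx$ and $E_j=(s+j\ell,s+(j+1)\ell]$, where $\ell$ is a large constant. Let $j_n$ be the first $j$ with $\rho_nX_j\ge4$. For large $n$, $\rho_nX_j<8$ whenever $j\le j_n$. Also $j_n=O(\log n)$, so $b_nj_n\to0$ by the assumption $\kappa_n(\log n)^2\to0$. On these blocks we may thus assume $1/2\le k_n,A_n'\le2$.

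By (A.6) and Chebyshev's inequality, the following hold outside an event of probability $Ce^{-x/16}+o(1)$:

- for every $j\le j_n$, the oscillations of $B_n$ and $M_n$ on the closure of $E_j$ are at most $X_j/8$;
- for every $j\le j_n$, $Q_n^0(E_j)\ge\ell/2$;
- $E_{j_n}$ contains an exact observation.

Suppose that $u_n>X_j$ and $w_n<-X_j$ at the left end of $E_j$. While these signs persist, (A.3) and (A.4) give $dw_n\le dB_n$ and $du_n\ge dM_n$. Hence $u_n>7X_j/8$ and $w_n<-7X_j/8$ throughout $E_j$. The increment of $\gamma_n$ over $E_j$ is at least $\ell/2-\rho_nX_j/8\ge\ell/2-1$. At the right end of $E_j$, therefore,

$$u_n>\frac{7X_j}{8}+\frac{7X_j}{16}\left(\frac\ell2-1\right),\qquad -w_n>\frac{7X_j}8\left(1+\frac{\eta\ell}2\right).$$

Choose $\ell$ so that both right sides are at least $X_{j+1}$. By induction, $k_n+\rho_nw_n(\cdot-)\le2-7/2<0$ on $E_{j_n}$. But (2) forces $\tilde K(\cdot-)>0$ at an exact observation, a contradiction. ∎

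**Lemma A.2.** There are constants $C$ and $x_0$ such that, for every $s_0$ and $x\ge x_0$,

$$\limsup_nP\left\{\sup_{|s-s_0|\le2}(|u_n(s)|+|w_n(s)|)>Cx\right\}\le Ce^{-x/16}.$$

*Proof.* Take $x_0=2+\sup_nc_n$. Let $J=[s_0-3,s_0+3]$ and $J'=[s_0-2,s_0+2]$. For large $n$, $1/2\le k_n,A_n'\le2$ on $J$. Outside an event of the stated probability we may assume that:

- $B_n$ and $M_n$ have oscillation at most $x$ on $J$;
- each unit interval in $J$ has $Q_n^0$-mass between $1/2$ and $2$;
- none of $s_0\pm2$, $s_0\pm3$ is $x$-bad.

Write $\Delta$ for the increment over a subinterval $E$ of $J$. Substituting $\Delta\gamma_n=\Delta A_n+\rho_n\Delta u_n$ in (A.4) gives

$$w_n(\cdot-)\le3x\text{ on }E\quad\Longrightarrow\quad(c_n+6\rho_nx)\Delta u_n\ge-73x,\tag{A.7}$$

$$w_n(\cdot-)\ge y>0\text{ on }E\quad\Longrightarrow\quad(c_n+\rho_ny/2)\Delta u_n\le x-y\,\Delta A_n/2.\tag{A.8}$$

Because $c_n+\rho_n\ge1$, (A.7) yields $\Delta u_n\ge-73x$. Likewise (A.8), with $y=x$, yields $\Delta u_n\le x$.

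Let $C_1=74+8/\eta$, and suppose that $U=|u_n(s)|>C_1x$ at some $s\in J'$. Move from $s$ in the direction shown below. For as long as $u_n$ keeps its sign, (A.3) gives the third column, and (A.7) or (A.8) then gives the fourth.

| Values at $s$ | Direction | Bound on $w_n$ | Bound on $u_n$ |
|---|---|---|---|
| $u_n>0,\ w_n\le2x$ | forward | $w_n\le3x$ | $u_n\ge U-73x$ |
| $u_n<0,\ w_n\le2x$ | backward | $w_n\le3x$ | $u_n\le-U+73x$ |
| $u_n<0,\ w_n>2x$ | forward | $w_n>x$ | $u_n\le-U+x$ |
| $u_n>0,\ w_n>2x$ | backward | $w_n>x$ | $u_n\ge U-x$ |

The fourth column shows that $u_n$ does keep its sign, so the bounds extend to the end of $J$. There is no circularity at the finitely many jumps. At a jump time $r$ one obtains the bounds on $w_n(r-),u_n(r),w_n(r)$ in that order when moving forward, and on $u_n(r),w_n(r-),u_n(r-)$ when moving backward.

In the last two rows, the endpoint of $J$ that is reached is $x$-bad. In the first two rows, the distance traveled is at least 1, so at that endpoint

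$$w_n\le3x-\frac\eta2(U-73x)<-x,$$

and it is again $x$-bad. We conclude that $|u_n|\le C_1x$ on $J'$.

For large $n$ it follows that $Q_n(J')\le C$. By (A.3), the oscillation of $w_n$ on $J'$ is then at most $Cx$. It remains to bound $\inf_{J'}w_n$ from above and $\sup_{J'}w_n$ from below.

If $w_n\ge2x$ throughout $J'$, then (A.8) and $\Delta A_n\ge2$ give $(c_n+\rho_nx)\Delta u_n\le-x$. Hence $\Delta u_n\le-1/2$, and an endpoint of $J'$ is $x$-bad. Thus $\inf_{J'}w_n<2x$.

If $\lambda<\infty$, then (3) gives $w_n\ge-2c_n\ge-2x$. If $\lambda=\infty$, the increment of $\gamma_n$ over $J'$ is at least 1 for large $n$. In that case, if $w_n\le-y<0$ throughout $J'$, then (A.4) gives $2C_1x\ge\Delta u_n\ge y/2-x$. In both cases $\sup_{J'}w_n\ge-Cx$. ∎

### Proof of Theorems 3.1 and 3.2

*Step 1: Subsequential limits.* By Lemma A.2, $Q_n(s)\to s$ locally uniformly in probability. By (A.3) and (A.5), $w_n$ is tight, with continuous subsequential limits.

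If $\lambda<\infty$, the monotone functions $\gamma_n$ are locally bounded in probability, and hence tight for convergence at continuity points. If $\lambda=\infty$, then $\gamma_n(s)\to s$ locally uniformly, and (A.4) shows that $u_n$ is tight with continuous limits.

Take a subsequence along which these processes and the noise converge jointly, and use an almost sure representation. Then $\int u_n\,dQ_n\to\int u\,ds$ on bounded intervals. For $\lambda=\infty$, this follows from uniform convergence to a continuous $u$. For $\lambda<\infty$, it follows by integration by parts, because $u_n=\gamma_n-A_n$ has uniformly bounded variation on compact sets.

Also, $w_n(\cdot-)/k_n$ converges locally uniformly to the continuous function $w$, and $d\gamma_n$ converges vaguely. We may thus pass to the limit in (A.3) and (A.4). This gives

$$dw=dB-u\,ds\tag{A.9}$$

and

$$\begin{cases}du=dM-w\,ds,&\lambda=\infty,\\ (\lambda+w)\,d\gamma=dN,\quad\lambda+w\ge0,\quad\gamma(s)=s+u(s)\text{ nondecreasing},&\lambda<\infty.\end{cases}\tag{A.10}$$

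For the bootstrap, the noise is replaced by its bootstrap version. Lemma A.2 and the Borel–Cantelli lemma give $w(s)=O(\log|s|)$ almost surely. For $\lambda<\infty$, the function $\Gamma=Y-\lambda-w$ therefore satisfies (6). This proves existence.

*Step 2: Uniqueness.* Let $\Gamma_1,\Gamma_2$ satisfy (6), where we allow the atoms of $N$ to have arbitrary positive masses. Put $R_i=Y-\Gamma_i$ and $D=\Gamma_1-\Gamma_2=R_2-R_1$. In the sense of distributions,

$$\tfrac12(D^2)''=(\gamma_1-\gamma_2)^2\,ds+R_2\,d\gamma_1+R_1\,d\gamma_2-2\,dN.$$

This measure is nonnegative away from the atoms of $N$. At an atom of mass $\omega$, both $R_i$ are positive, and the measure has mass $\omega(R_2/R_1+R_1/R_2-2)\ge0$.

Thus $D^2$ is convex. It is also $o(|s|)$, so it is constant. Hence $D$ is constant, $\gamma_1=\gamma_2$, and $D\,d\gamma_1=0$. Since $\Gamma_1$ grows quadratically, $d\gamma_1\ne0$, and so $D=0$.

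For $\lambda=\infty$, the difference of the $w$-components of two solutions is a linear combination of $e^s$ and $e^{-s}$. The growth bound makes it zero, and then the $u$-components agree by (A.9). Solving the linear equations for $u+w$ and $u-w$ gives

$$u(s)=\frac12\int_{-\infty}^se^{-(s-r)}\,d(B+M)(r)+\frac12\int_s^\infty e^{-(r-s)}\,d(B-M)(r).\tag{A.11}$$

In particular, for the original sample, $u(0)$ is $\mathcal N(0,1/2)$.

*Step 3: Convergence.* Following Yamada and Watanabe (1971), couple any two subsequential limits so that they share their noise and are conditionally independent given it. By Step 2 they coincide. The limit is therefore a measurable function of the noise, and the full sequence converges. This holds jointly for any finite collection of the estimators under consideration.

The equations are invariant under shifts, and the noise has stationary increments. By uniqueness, $u$ is stationary. A nondecreasing process has at most countably many fixed times of discontinuity, so stationarity implies that $u$ is almost surely continuous at 0. Hence

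$$(u_n(0),w_n(0))\to_d(u(0),w(0)).$$

Now $\varepsilon_n=(f/nI)^{1/3}$ if $\lambda<\infty$, and $\varepsilon_n=n^{-1/2}(f/I\kappa_n)^{1/4}$ if $\lambda=\infty$. This proves Theorem 3.2.

*Step 4: Symmetry and absence of atoms.* Let $\lambda<\infty$ and $R=\lambda+w$. Reflection of time preserves (6) and the law of $(Y,N)$, so $Z_\lambda$ is symmetric.

If $R(s)=0$, then $\liminf_{r\downarrow0}\{B(s+r)-B(s)\}/r>-\infty$. For fixed $s$ this has probability zero. By Fubini's theorem, the zeros of $R$ form a Lebesgue null set, and so $\gamma'=0$ almost everywhere.

On the other hand, $\gamma'=1$ at almost every point of a set $\{s:\gamma(s)=s+z\}$. Such a set is therefore null. Stationarity and Fubini's theorem give $P(Z_\lambda=z)=0$.

*Step 5: The upper tail bound.* Let $Z_\lambda^*$ denote the limit $u(0)$ for the bootstrap. We show that, for large $x$,

$$\max\{P(Z_\lambda>x),\,P(Z_\lambda^*>x)\}\le C\exp(-x^3/22+\lambda x/2).\tag{A.12}$$

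In either case write $B$ for the driving Brownian motion, whose variance per unit time is at most 2. If $\gamma(0)>x$, then monotonicity and (A.9) give

$$0\le R(2x/3)\le R(0)+B(2x/3)-4x^2/9.$$

So either $R(0)>x^2/11$ or $B(2x/3)\ge35x^2/99$. By Theorem 2.1 and the portmanteau theorem,

$$P\{u(0)>x,\ w(0)>x^2/11-\lambda\}\le C\exp(-x^3/22+\lambda x/2).$$

The Gaussian alternative has probability at most $\exp\{-\frac38(\frac{35}{99})^2x^3\}\le e^{-x^3/22}$. This proves (A.12).

*Step 6: The lower tail bound.* Fix $0<\delta<1/2$, and put $\varphi(s)=\int_{-\delta x}^s(x-r)_+\,dr$. Let $E$ be the event that $N$ has no points in $[-\delta x,4x]$ and that, throughout this interval,

$$|B(s)-B(-\delta x)-\varphi(s)|<\delta^2x^2/2.$$

The corresponding tube centered at zero is symmetric, and its probability tends to 1 as $x\to\infty$. Since $\frac12\int\varphi'^2=(1+\delta)^3x^3/6$, the Cameron–Martin formula and Jensen's inequality give

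$$P(E)\ge\exp\{-(1+\delta)^3x^3/6-O(x)\}.$$

Suppose that $E$ occurs and $\gamma(0)\le(1-\delta)x$. For any $s\in[0,4x]$ such that $\gamma=\gamma(0)$ on $[0,s)$,

$$R(s)\ge-\frac{\delta^2x^2}2+\int_{-\delta x}^s\{\max(x,r)-\gamma(r)\}\,dr\ge\frac{\delta^2x^2}2.$$

The function $R$ is continuous, and $\gamma$ cannot increase where $R>0$ and $N$ has no points. Hence $\gamma$ is constant on $[0,4x]$, and $u(4x)<-3x$.

By stationarity, symmetry, and (A.12), this last event has probability at most $\exp\{-27x^3/22+O(x)\}$, which is $o(P(E))$. Therefore $P\{Z_\lambda>(1-\delta)x\}\ge P(E)/2$ for large $x$. Letting $\delta\downarrow0$ completes the proof of property 2.

*Step 7: Dependence on $\lambda$.* Let $\mathcal L_\lambda$ be the law of $(1+\lambda)^{1/4}Z_\lambda$, and put $\mathcal L_\infty=\mathcal N(0,1/2)$. Theorem 3.2 says that

$$(1+\lambda_n)^{1/4}(nI/f)^{1/3}\{\hat F_n(t_0)-F(t_0)\}\to_d\mathcal L_\lambda\tag{A.13}$$

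whenever $\lambda_n\to\lambda\in[0,\infty]$.

Let finite values $\lambda^{(j)}$ tend to $\lambda$. In Example 3.1, choose $n_j\uparrow\infty$ and $\delta_{n_j}<1/j$ so that $\lambda_{n_j}=\lambda^{(j)}$ and the law of the left side of (A.13) is within Lévy distance $1/j$ of $\mathcal L_{\lambda^{(j)}}$. This is possible by (A.13) with constant $\lambda_n=\lambda^{(j)}$. Applying (A.13) along $n_j$ now gives $\mathcal L_{\lambda^{(j)}}\to\mathcal L_\lambda$, which is property 3.

Finally, if $\lambda=0$, then $\Gamma$ touches $Y$ arbitrarily far out in both directions and is linear between contact points. It is therefore the greatest convex minorant. The formula for $Z_0$ follows from the usual switching relation and Brownian scaling (Groeneboom and Wellner 1992). ∎

### Proof of Theorem 4.1

Suppose that (a) holds, so that $\lambda_n\to\infty$. Theorem 3.2 gives (b).

For (c) we use the two-replicate argument of Hoeffding (1952). The map (A.11) is linear in the noise. For two independent bootstrap samples, the two variables $\{\hat F_n^*(t_0)-\hat F_n(t_0)\}/\varepsilon_n$ therefore converge jointly to independent $\mathcal N(0,1/2)$ variables. At each point, their conditional distribution function thus has mean tending to the normal distribution function and variance tending to zero. Monotonicity makes the convergence uniform, which proves (c).

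Now suppose in addition that $\kappa_n(\log n)^2\to0$. Choose a self-consistent $\tilde F$ that attains at least half the supremum in (d). The choice can be made measurably, because it depends only on the ordered sequence of types and on the position of $t_n$ among the possible support points. By Steps 1–3 of the preceding proof, the processes $u_n$ for $\tilde F$ and $\hat F_n$ converge jointly to the same solution (A.11). Since $\sigma_n$ has the order of $\varepsilon_n$, (d) follows.

Conversely, suppose that (a) fails. Pass to a subsequence with $\lambda_n\to\lambda<\infty$. The limit $Z_\lambda$ is nondegenerate and not normal, so (b) fails by the convergence of types theorem.

If (c) held, then $\{\hat F_n(t_0)-F(t_0)\}/\varepsilon_n$ and $\{\hat F_n^*(t_0)-\hat F_n(t_0)\}/\varepsilon_n$ would converge jointly to independent copies of $Z_\lambda$. Thus $Z_\lambda^*$ would have the law of their sum. Kosorok (2008) excluded the analogous identity for the Grenander estimator by comparing variances; here we compare tails. By property 2 of Theorem 3.1, the identity would give

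$$P(Z_\lambda^*>x)\ge P(Z_\lambda>x/2)^2\ge\exp\{-x^3/24-o(x^3)\}.$$

This contradicts (A.12), so (c) fails.

To disprove (d), consider the window $(t_0,t_0+\ell b_n]$. Let $E_n$ be the event that it contains no exact observation, that some observation lies to its left, and that $|\hat F_n-F|\le\ell\varepsilon_n/3$ at both of its ends. Then

$$\liminf_nP(E_n)\ge e^{-\lambda\ell}-2P(|Z_\lambda|\ge\ell/3),$$

which is positive for large fixed $\ell$ by (A.12). On $E_n$, for large $n$, the NPMLE increases by at least $\ell\varepsilon_n/4$ across the window.

On the same event, maximize the likelihood over the members of $\mathcal D$ that put no mass in the window. This class is nonempty, since it contains the uniform distribution on the remaining support points. The maximizer $\tilde F$ satisfies the Lagrange conditions on its own support, and these are exactly (2). Hence $\tilde F$ is self-consistent and constant across the window.

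At one of the two ends, $\tilde F$ differs from $\hat F_n$ by at least $\ell\varepsilon_n/8$. So (d) fails for $t_n=t_0$ or for $t_n=t_0+\ell b_n$. ∎

### Proof of Theorem 5.1

It suffices to consider subsequences with $\lambda_n\to\lambda\in[0,\infty]$. By Theorem 3.2, the errors of $\hat F_n$ at $t_0$ and $t_0\pm d_n$ are $O_P(n^{-1/3})=o_P(d_n)$. Hence $\hat f\to_Pf$. The density of the censored observations tends to $g$ near $t_0$, so $\hat I\to_PI$.

The variable $m_1/\{2d_n(nIf^2)^{1/3}\}$ has mean $\lambda_n(1+o(1))$ and variance $O\{\lambda_n/(n^{1/3}d_n)\}$. It follows that $(1+\hat\lambda)/(1+\lambda_n)\to_P1$. By (A.13),

$$T_n=(1+\hat\lambda)^{1/4}(n\hat I/\hat f)^{1/3}\{\hat F_n(t_0)-F(t_0)\}\to_d\mathcal L_\lambda.$$

Let $\Psi$ be the continuous distribution function of $\mathcal L_\lambda$. By Theorem 3.1, the distribution function of $\mathcal L_{\hat\lambda}$ converges uniformly to $\Psi$ in probability. With $\hat z=(1+\hat\lambda)^{1/4}z_\alpha(\hat\lambda)$, symmetry then gives $\Psi(\hat z)\to_P1-\alpha/2$ and $\Psi(-\hat z)\to_P\alpha/2$. Since $\Psi(T_n)$ is asymptotically uniform, $P(|T_n|\le\hat z)\to1-\alpha$. ∎
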